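# Realizable Fundamental Diagrams for Adaptive Cruise Control with Delay and Acceleration Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which fundamental diagrams (spacing policies) adaptive cruise control can realize. The vehicle is a double integrator with exact measurements, a known constant delay $\tau$, and constant acceleration and braking limits $A,B$. Its predecessor moves arbitrarily within limits $A_0,B_0$. Let $\theta=\max(0,\,1/A-1/A_0,\,1/B-1/B_0)$. For a continuous non-decreasing speed–spacing relation, some causal controller is safe, convergent and $L_\infty$ string stable from every equilibrium if and only if every chord of the relation satisfies $\Delta s\ge\tau\Delta v+\frac\theta2(\Delta v)^2$.

If this condition holds with any positive margin added to $\tau$, an explicit Lipschitz predictor feedback suffices. It gives a safe invariant set, $L_p$ string stability with gain one for all $p$, and global convergence of heterogeneous platoons on an open road and on a ring-road. For identical vehicles on a ring-road with well-prepared initial data, it also gives convergence to the entropy solution of the LWR model. For constant time-gap policies, the threshold time-gap is $\tau+\theta v_{\max}/2$ for $L_\infty$ string stability and $\tau+\theta v_{\max}/3$ for $L_2$ string stability.

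## 1. Introduction

An adaptive cruise control (ACC) system fixes a relation between the equilibrium speed of a vehicle and its spacing. When all vehicles use the system, this relation is the fundamental diagram of the road, and it determines the capacity. The designer cannot choose it freely. The controller must avoid collisions and must not amplify speed disturbances, although it acts with a delay and with limited force.

Karafyllis, Theodosis and Papageorgiou [1] constructed nonlinear controllers that are simultaneously safe, stable and string stable in the $L_p$ sense of [2]. They remarked that any diagram meeting the necessary physical and technical requirements could be obtained, and they left delays for future work. Their conditions are sufficient ones: an acceleration bound $A$ is certified only when the slope of the spacing policy exceeds $v_{\max}/A$.

Theodosis, Samii and Bekiaris-Liberis [3] recently proved safety and $L_p$ string stability, for all $p$, for heterogeneous platoons with a constant time-gap (CTG) policy. Their design has no delay and, like that of [1], keeps the spacing policy exactly invariant. Trakas, Bechlioulis and Berger [4] treat prescribed input limits, together with disturbances and uncertain parameters. They obtain string stability up to an additive offset, under a sufficient condition on the time-gap. Other work addresses the design of nonlinear policies [5], the effect of delays [6] and their compensation [7], [8].

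Less is known about what is impossible. Minimal time-gaps have been computed for linear strings [9], and [10] gives impossibility results for controllers that do not use the absolute speed. Davis [11] studied acceleration limits for a linear law. Zhou et al. [12] showed, analytically and on real cars, that a string stable ACC law can overshoot when its predecessor accelerates harder than it can. To our knowledge, it has not been determined when such overshoot is a defect of the controller and when it is forced by the spacing policy.

We settle this question for the double integrator with known delay and constant limits. The results are the following.

1. A diagram is realizable by some causal controller if and only if it satisfies the chord condition (3.1) (Theorem 1). This identifies the largest possible capacity and the smallest constant time-gap.
2. If only $L_2$ string stability is required, the threshold time-gap is $\tau+\theta v_{\max}/3$ (Theorem 2).
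3. Under the chord condition with an arbitrarily small margin, one explicit feedback law without communication gives safety and $L_p$ string stability for all $p$. It also gives global convergence on an open road and on a ring-road, for any number of different vehicles (Theorems 3 and 4).
4. For identical vehicles on a ring-road and well-prepared initial data, this closed loop converges to the entropy solution of the Lighthill–Whitham–Richards (LWR) model with the prescribed diagram (Theorem 5).

Necessity of the chord condition is a controller-independent form of the mechanism described in [12]. The main difficulty is sufficiency. Each speed at which the predecessor might settle forces the follower to accelerate in some states and to brake in others, and the predecessor may reverse its maneuver at any time. We show that the chord condition makes all these demands compatible.

The proof uses a family of storage functions built from braking-distance expressions like those of [13], [14], taken at every terminal speed rather than only at zero. These functions extend Kruzhkov's entropies [15] away from equilibrium, in the spirit of [16]. The delay is removed by a standard predictor transformation [17], [7], and the macroscopic estimate follows the method of [18], [19].

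Section 2 formulates the problem and Section 3 gives the characterization. Sections 4 and 5 present the feedback law and its properties. Section 6 contains an example, Section 7 the proofs, and Section 8 some open questions.

**Notation.**

* $\mathbb R_+=[0,\infty)$, $(b)_+=\max(b,0)$, $1/\infty=0$ and $\mathbb T=\mathbb R/\mathbb Z$.
* $\|f\|_{[0,t],p}$ is the norm of $f$ in $L^p(0,t)$.
* Relations involving time derivatives hold almost everywhere.
* A formula containing $\pm$ stands for two formulas, one with all upper signs and one with all lower signs.

## 2. Motivation

Consider the platoon

$$\dot s_i(t)=v_{i-1}(t)-v_i(t),\qquad \dot v_i(t)=u_i(t-\tau),\qquad -B\le u_i\le A,\qquad i=1,\dots,n. \tag{2.1}$$

Here $s_i$ is the back-to-back spacing, $v_i$ is the speed, $A,B\in(0,\infty)$, and $\tau\ge0$ is the sum of the sensor and actuator delays. On an open road $v_0$ is an external input. On a ring-road of length $L$ we have $v_0=v_n$ and $\sum_i s_i=L$. The minimum allowable spacing is $a>0$ and the speed limit is $v_{\max}>0$.

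A **diagram** is a continuous non-decreasing function $G:\mathbb R\to[0,v_{\max}]$ with $G(a)=0$ and $\sup G=v_{\max}$. It assigns the equilibrium speed $G(s)$, and hence the flow $G(s)/s$, to the spacing $s$. The CTG policy with time-gap $h>0$ and standstill distance $r\ge a$ has the diagram

$$G(s)=\min\big(v_{\max},\,(s-r)_+/h\big). \tag{2.2}$$

An ACC system must work behind any vehicle that it may meet. We therefore consider one follower and write $s,v,w$ for $s_i,v_i,v_{i-1}$. Given $A_0,B_0\in(0,\infty]$, the allowable inputs form the set

$$J=\{w:\mathbb R_+\to[0,v_{\max}]\text{ locally Lipschitz}:\ -B_0\le\dot w\le A_0\}.$$

A **causal controller** assigns a response $v$ to each $s^*\ge a$ and each $w\in J$ with $w(0)=v^*:=G(s^*)$, subject to two rules:

* $v$ is Lipschitz, $-B\le\dot v\le A$, and $v=v^*$ on $[0,\tau]$;
* for the same $s^*$, inputs that agree on $[0,t]$ have responses that agree on $[0,t+\tau]$.

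The spacing is $s(t)=s^*+\int_0^t(w-v)\,dl$. This definition covers nonlinear, time-varying, hybrid and optimization-based laws started at an equilibrium. It also covers laws that receive the predecessor's acceleration with the same total delay.

Following [1], we consider three requirements. Each must hold for all pairs $(s^*,w)$ as above.

**1) Safe Operation Requirement:** *$s(t)\ge a$ and $0\le v(t)\le v_{\max}$ for all $t\ge0$.*

**2) Stability Requirement:** *If $w(t)=c$ for all large $t$, then $v(t)\to c$ and $G(s(t))\to c$ as $t\to\infty$.*

**3) $L_p$ String Stability Requirement:** *For all $t\ge0$,*

$$\|v-v^*\|_{[0,t],p}\le\|w-v^*\|_{[0,t],p}. \tag{2.3}$$

Inequality (2.3) is what the string stability requirement of [1] gives at an equilibrium initial condition. We call $G$ **realizable** if some causal controller meets Requirements 1, 2 and 3 with $p=\infty$.

In [1] the relation $v=G(s)$ is also required to be invariant. With $\tau>0$ this is impossible wherever $G$ is strictly increasing, because the predecessor can change $s$ before $v$ can react. Without delay it can be costly, as Section 6 shows. The purpose of that requirement was to justify the LWR model, and Theorem 5 does this directly.

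## 3. Realizable Fundamental Diagrams

Define

$$\theta=\max\Big(0,\ \frac1A-\frac1{A_0},\ \frac1B-\frac1{B_0}\Big).$$

We say that $G$ satisfies the **chord condition** $\mathcal C(\tau,\theta)$ if

$$s_2-s_1\ \ge\ \tau\big(G(s_2)-G(s_1)\big)+\frac\theta2\big(G(s_2)-G(s_1)\big)^2\qquad\text{for all }s_1\le s_2. \tag{3.1}$$

**Theorem 1 (Characterization of Realizable Diagrams):** *For a diagram $G$, the following statements are equivalent.*

*(i) Some causal controller meets the Stability Requirement and the $L_\infty$ String Stability Requirement.*

*(ii) $G$ satisfies $\mathcal C(\tau,\theta)$.*

*(iii) Some causal controller meets the Safe Operation Requirement, meets the $L_p$ String Stability Requirement for every $p\in[1,\infty]$, has all its responses in $J$, and gives $v(t)\to c$ and $G(s(t))\to c$ whenever $w(t)\to c$.*

*In particular, $G$ is realizable if and only if (3.1) holds.*

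In (iii) each response is again an allowable input, so the properties pass along a platoon of any length. The four limits enter only through $\theta$. Thus weak acceleration restricts the diagram exactly as weak braking does, although it creates no risk of collision.

**Corollary 1 (Capacity and Time-Gap):**

*(a) Every realizable diagram satisfies $s\ge a+\tau G(s)+\frac\theta2G(s)^2$ for $s\ge a$. If $\tau+\theta>0$, the diagram of the policy $s=a+\tau v+\frac\theta2v^2$, $0\le v\le v_{\max}$, is realizable. If $\theta v_{\max}^2\ge2a$, the largest capacity of a realizable diagram is therefore*

$$\frac1{\tau+\sqrt{2a\theta}}.$$

*(b) For every $r\ge a$, the CTG diagram (2.2) is realizable if and only if $h\ge\tau+\theta v_{\max}/2$.*

By part (b), no increase of the standstill distance compensates for a time-gap that is too small. For $\theta=0$, the threshold $h=\tau$ corresponds to Newell's rule $v(t)=w(t-\tau)$ [20].

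Much of the literature asks only for $L_2$ string stability. The amplitude-dependent obstruction persists under this requirement, with a different sharp constant.

**Theorem 2 (Time-Gap for $L_2$ String Stability):** *Let $G$ be given by (2.2).*

*(a) If some causal controller meets the Stability Requirement and the $L_2$ String Stability Requirement, then $h\ge\tau+\theta v_{\max}/3$.*

*(b) If $h>\tau+\theta v_{\max}/3$, then some causal controller with responses in $J$ meets both requirements. If $r$ is sufficiently large, it also meets the Safe Operation Requirement.*

## 4. Safe Operation and String Stability

We now give an explicit feedback law and allow initial conditions away from equilibrium. Suppose that $G$ satisfies $\mathcal C(\tau+3\varepsilon,\theta)$ for some $\varepsilon>0$. Then $G$ is Lipschitz with constant $1/(\tau+3\varepsilon)$, and $s\mapsto s-\tau G(s)$ is an increasing bijection of $\mathbb R$. Hence

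$$H\big(s-\tau G(s)\big)=G(s) \tag{4.1}$$

defines a diagram $H$, which satisfies $\mathcal C(3\varepsilon,\theta)$.

From its measurements and its own past commands, the vehicle computes

$$y(t)=v(t)+\int_{t-\tau}^tu(l)\,dl,\qquad z(t)=s(t)-\tau v(t)-\int_{t-\tau}^t(t-l)u(l)\,dl. \tag{4.2}$$

Equivalently, $y(t)=v(t+\tau)$ and $z(t)=s(t)-\int_t^{t+\tau}v\,dl$. No prediction of the predecessor is involved. These variables satisfy

$$\dot z=w-y,\qquad\dot y=u. \tag{4.3}$$

Set $\alpha^+=1/A_0$, $\alpha^-=1/B_0$, $\bar A=\min(A,A_0)$ and $\bar B=\min(B,B_0)$. For $\sigma\in\mathbb R$ define

$$\lambda^\pm=\varepsilon+\alpha^\pm\big(\pm(w-y)\big)_+,\qquad x^\pm_\sigma=\big(\pm(H(\sigma)-y)\big)_+,$$

$$X^\pm=\sup_{\sigma\in\mathbb R}\ \min\Big\{x^\pm_\sigma,\ \frac1\varepsilon\Big(\pm(z-\sigma)+(\varepsilon+\lambda^\pm)x_\sigma^\pm+\frac\theta2(x^\pm_\sigma)^2\Big)_+\Big\}. \tag{4.4}$$

The controller is

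$$u=F(z,w,y):=\operatorname{sat}\Big(\frac{\lambda^+X^+-\lambda^-X^-}{\varepsilon^2}\Big), \tag{4.5}$$

where $\operatorname{sat}$ is the projection onto $[-\bar B,\bar A]$.

The term $X^+$ examines all faster equilibria. It becomes positive when the vehicle is about to fall too far behind to reach one of them without overshoot. The term $X^-$ does the same for slower equilibria. The functions under the supremum are Lipschitz on $\mathbb R\times[0,v_{\max}]^2$, uniformly in $\sigma$, so $F$ is Lipschitz on this set.

In Theorems 3 and 4, each vehicle may have its own $A,B,A_0,B_0,\tau,\varepsilon$ and $G$. We add the index $i$ where needed and make the following assumption.

**(H)** *Each $G_i$ satisfies $\mathcal C(\tau_i+3\varepsilon_i,\theta_i)$, and each vehicle uses (4.2), (4.5). The limits $A_0,B_0$ used by a vehicle are at least the levels $\bar A,\bar B$ of the controlled vehicle ahead of it. On an open road, $v_0$ belongs to the set $J$ of vehicle 1.*

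The condition on the limits is automatic for identical vehicles. An initial condition is **admissible** if, for each $i$, the input history $u_i:[-\tau_i,0)\to[-\bar B_i,\bar A_i]$ is measurable and $0\le v_i\le v_{\max}$ on $[0,\tau_i]$.

**Theorem 3 (Safe Operation and String Stability):** *Assume (H), on an open road or on a ring-road. Every admissible initial condition gives a unique solution on $\mathbb R_+$, with $0\le v_i\le v_{\max}$ and $-\bar B_i\le u_i\le\bar A_i$. Moreover, the following hold for each $i$.*

*(a) If the inequality*

$$z_i\ge a+\varepsilon_iy_i+\frac{\theta_i}2y_i^2+\frac{\alpha_i^-}2\big(y_i^2-v_{i-1}^2\big)_+ \tag{4.6}$$

*holds at $t=0$, then it holds for all $t\ge0$, and $s_i(t)\ge a$. It holds at every equilibrium with $s_i\ge a$.*

*(b) There is $M_i\ge1$, depending only on $v_{\max}$ and the parameters of vehicle $i$, with the following property. Let $G_i(s_i^*)=v^*$ and*

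$$\rho_i=M_i\Big(|s_i(0)-s_i^*|+|v_{i-1}(0)-v^*|+\max_{[0,\tau_i]}|v_i-v^*|\Big).$$

*Then, for all $t>0$ and $p\in[1,\infty)$,*

$$\|v_i-v^*\|_{[0,t],p}^p\le\|v_{i-1}-v^*\|_{[0,t],p}^p+2p(\tau_i+2\varepsilon_i)\rho_i^p, \tag{4.7}$$

$$\|v_i-v^*\|_{[0,t],\infty}\le\max\big(\|v_{i-1}-v^*\|_{[0,t],\infty},\ \rho_i\big). \tag{4.8}$$

Since (4.8) contains a maximum rather than a sum, initial errors do not accumulate along the platoon.

## 5. Stability and Macroscopic Limit

The ring-road needs no assumption beyond those made for the open road.

**Theorem 4 (Stability for Open Road and Ring-Road):** *Assume (H) and let the initial condition be admissible.*

*(a) On an open road, if $v_0(t)\to v^*$, then $v_i(t)\to v^*$ and $G_i(s_i(t))\to v^*$ for all $i$.*

*(b) On a ring-road of length $L>na$, there is exactly one speed $v^*$ for which the equations $G_i(s_i^*)=v^*$, $\sum_is_i^*=L$ have a solution. Moreover, $v_i(t)\to v^*$ and $G_i(s_i(t))\to v^*$ for all $i$.*

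*(c) Let $(s_1^*,\dots,s_n^*,v^*)$ be an equilibrium of the ring-road, or of the open road with $v_0\equiv v^*$, and let $\rho=\max_j\rho_j$. Then $|v_i(t)-v^*|\le\rho$ and $|G_i(s_i(t))-v^*|\le C_i\rho$ for all $t\ge0$, where $C_i$ depends only on $v_{\max}$ and the parameters of vehicle $i$.*

*In particular, the equilibrium in (c) is globally asymptotically stable whenever each equation $G_i(s)=v^*$ has only one solution.*

In Lagrangian coordinates, with vehicle label $x$ and spacing $\zeta$, the LWR model on a ring-road is

$$\partial_t\zeta+\partial_xG(\zeta)=0,\qquad x\in\mathbb T. \tag{5.1}$$

We measure the distance of vehicle $i$ from local equilibrium by

$$m_i(t)=|v_{i-1}(t)-G(s_i(t))|+\max_{t\le l\le t+\tau}|v_i(l)-G(s_i(t))|. \tag{5.2}$$

**Theorem 5 (Convergence to the LWR Model):** *Let $\zeta$ be the entropy solution of (5.1) with initial value $\zeta_0\ge a$ of bounded variation. Consider $n$ identical vehicles satisfying (H) on a ring-road of length $n\int_{\mathbb T}\zeta_0\,dx$, with an admissible initial condition and $s_i(0)\ge a$. Set $\zeta_n(t,x)=s_i(nt)$ for $(i-1)/n<x\le i/n$. For each $T>0$ there is a constant $C$, independent of $n$ and of the initial condition of the platoon, such that*

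$$\|\zeta_n-\zeta\|_{L^1((0,T)\times\mathbb T)}\le C\Big(n^{-1/4}+\|\zeta_n(0,\cdot)-\zeta_0\|_{L^1(\mathbb T)}+\frac1n\sum_{i=1}^nm_i(0)\Big). \tag{5.3}$$

We call the initial data well prepared when the last two terms tend to zero. They are $O(1/n)$ if the $s_i(0)$ are the cell averages of $\zeta_0$ and $v_i=G(s_i(0))$ on $[0,\tau]$. The estimate remains valid after shocks form, and it needs neither small data nor concavity of $G$.

## 6. Illustrative Example

Take $a=5$ m, $v_{\max}=30$ m/s and $\tau=0.4$ s. Let $A=2$, $B=6$, $A_0=2.5$ and $B_0=8$, all in m/s². Then $\theta=0.1$ s²/m, a value set by the acceleration limits. For the CTG policy with $r=a$, the thresholds are as follows.

| Criterion | Threshold for $h$ | Value |
|---|---|---|
| Infinitesimal chords only | $\tau$ | 0.4 s |
| Stopping distance from equilibrium | $\tau+(1/B-1/B_0)v_{\max}/2$ | 1.025 s |
| $L_2$ string stability | $\tau+\theta v_{\max}/3$ | 1.4 s |
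| Realizability | $\tau+\theta v_{\max}/2$ | 1.9 s |

With $h=1.2$ s the follower has room for an emergency stop, but no convergent controller is $L_2$ or $L_\infty$ string stable. The best realizable CTG diagram has a capacity of about 1740 veh/h. The optimal diagram of Corollary 1 reaches about 2570 veh/h, at 10 m/s.

The example also shows the cost of exact invariance. Let $\tau=0$ and consider any law that keeps $s=r+hv$ invariant, so that $h\dot v=w-v$. If the predecessor accelerates at rate $A_0$ from rest to $v_{\max}$, the follower's acceleration reaches $A_0(1-e^{-v_{\max}/(A_0h)})$. This is at most $A$ only if $h\ge12/\ln5\approx7.46$ s. In the same setting, (4.5) works for every $h>1.5$ s.

## 7. Proofs of Main Results

We begin with three lemmas on a single vehicle. Theorems 3 and 4 are proved next, since the proof of Theorem 1 uses them.

In the lemmas, $H$ satisfies $\mathcal C(3\varepsilon,\theta)$ and $w,y\in[0,v_{\max}]$. Time derivatives are taken along (4.3), (4.5) with $w\in J$. The letter $C$ denotes constants that depend only on $v_{\max}$ and the parameters of the vehicle. The definitions give

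$$\alpha^+\bar A\le1\le(\theta+\alpha^+)\bar A,\qquad\alpha^-\bar B\le1\le(\theta+\alpha^-)\bar B. \tag{7.1}$$

"By symmetry" refers to the reflection

$$(z,\sigma,w,y,u)\mapsto(-z,-\sigma,v_{\max}-w,v_{\max}-y,-u),\qquad H\mapsto v_{\max}-H(-\,\cdot\,).$$

It exchanges the superscripts $+$ and $-$, exchanges $\bar A$ and $\bar B$, and preserves monotonicity and the chord condition.

The first lemma shows that the demands to accelerate and to brake are compatible.

**Lemma 1:** *Suppose that $x:=H(\sigma)-y>0$ and*

$$z-\sigma+\lambda^+x+\tfrac\theta2x^2\ge0. \tag{7.2}$$

*(a) If $w\ge y$, then $F(z,w,y)\ge\min(\bar A,x/\varepsilon)$.*

*(b) If $w\le y$, then $(\varepsilon+\theta x)F(z,w,y)\ge w-y$.*

*The reflected statements hold when $H(\sigma)<y$.*

**Proof:** By (7.2) and (4.4), $X^+\ge x$. If $X^-=0$, then $F\ge\min(\bar A,x/\varepsilon)>0$ and both claims follow.

Otherwise, let $\sigma'$ be any point that gives a positive term in the supremum defining $X^-$. Then $x':=y-H(\sigma')>0$ and

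$$\sigma'-z+(\varepsilon+\lambda^-)x'+\tfrac\theta2x'^2>0.$$

Since $H(\sigma)-H(\sigma')=x+x'$, the chord condition gives

$$\sigma-\sigma'\ge3\varepsilon(x+x')+\tfrac\theta2(x+x')^2.$$

Combining these two inequalities with (7.2), we obtain

$$(\lambda^+-3\varepsilon)x+(\lambda^--2\varepsilon-\theta x)x'>0. \tag{7.3}$$

If $w\ge y$, then $\lambda^-=\varepsilon$, and (7.3) gives $\varepsilon x'<(\lambda^+-3\varepsilon)x$. Taking the supremum over such $\sigma'$ yields $\lambda^-X^-\le(\lambda^+-3\varepsilon)x$. Hence $\lambda^+X^+-\lambda^-X^-\ge3\varepsilon x$, which proves (a).

If $w\le y$, then $\lambda^+=\varepsilon$, and (7.3) gives $\alpha^-(y-w)>\varepsilon+\theta x$. Since $F\ge-\bar B$ and $\alpha^-\bar B\le1$, claim (b) follows. ◁

For $\sigma\in\mathbb R$ and $c=H(\sigma)$, put $\xi_\sigma^\pm=(\pm(c-w))_+$ and define

$$\Psi^\pm_\sigma=\varepsilon x_\sigma^\pm+\frac\theta2(x_\sigma^\pm)^2+\frac{\alpha^\pm}2\big((x_\sigma^\pm)^2-(\xi_\sigma^\pm)^2\big)_+,$$

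$$W_\sigma^\pm=\max\big\{\pm(z-\sigma)+\Psi_\sigma^\pm,\ \Psi_\sigma^\mp\big\}. \tag{7.4}$$

These functions are non-negative and Lipschitz in $(z,w,y)$, uniformly in $\sigma$. They satisfy

$$W_\sigma^+-W_\sigma^-=z-\sigma,\qquad\Psi_\sigma^\pm\le\lambda^\pm x_\sigma^\pm+\tfrac\theta2(x_\sigma^\pm)^2. \tag{7.5}$$

The chord condition also gives

$$W_\sigma^\pm=(\pm(z-\sigma))_+\qquad\text{when }w=y=H(z). \tag{7.6}$$

For $c\in(0,v_{\max})$ let $\sigma(c)=\min H^{-1}(c)>a$, and define

$$U=\int_0^{v_{\max}}W^+_{\sigma(c)}\,dc.$$

Then $0\le U\le C+v_{\max}(z-a)_+$.

**Lemma 2:** *For every $\sigma\in\mathbb R$, with $c=H(\sigma)$,*

$$\dot W_\sigma^\pm\le(\pm(w-c))_+-(\pm(y-c))_+. \tag{7.7}$$

*Moreover, there is $\kappa>0$, depending only on the parameters, such that*

$$\dot U\le\tfrac12(w^2-y^2)-\kappa(w-y)^2. \tag{7.8}$$

**Proof:** By (7.5) and (4.3), the right side of (7.7) minus its left side is the same for both signs. Call this difference $d_\sigma$.

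Consider a time at which $w$, $W^\pm_\sigma$ and all terms of $\Psi^\pm_\sigma$ are differentiable. We use the fact that a non-negative function has zero derivative at any zero where it is differentiable. By symmetry we may assume $y\le c$, so that $\Psi_\sigma^-=0$. Write $x=c-y$ and $\xi=(c-w)_+$.

If $W_\sigma^+=0$, then

$$d_\sigma=(w-c)_+\ge0. \tag{7.9}$$

If $W_\sigma^+>0$, then $W_\sigma^+=z-\sigma+\Psi_\sigma^+$ at all nearby times. Thus $d_\sigma=\xi-x-\dot\Psi_\sigma^+$, and (7.2) holds by (7.5). There are three cases.

* If $x=0$, then $\Psi^+_\sigma=0$ and $d_\sigma=\xi\ge0$.
* If $x>0$ and $w\le y$, the last term of $\Psi_\sigma^+$ vanishes. Hence $d_\sigma=y-w+(\varepsilon+\theta x)u$, which is non-negative by Lemma 1(b).
* If $x>0$ and $w>y$, then $\dot\Psi_\sigma^+=-(\varepsilon+(\theta+\alpha^+)x)u+\alpha^+\xi\dot w$. Using $\alpha^+\dot w\le1$, (7.1) and Lemma 1(a), we get

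$$d_\sigma\ge(\varepsilon+x/\bar A)u-x\ge0. \tag{7.10}$$

This proves (7.7).

By Fubini's theorem, for almost every $t$ the above analysis applies to almost every $c$, and

$$\tfrac12(w^2-y^2)-\dot U=\int_0^{v_{\max}}d_{\sigma(c)}\,dc.$$

Let $\delta=w-y>0$; the case $\delta<0$ is symmetric. If $W^+_{\sigma(c)}=0$ for all $c\in[y+\delta/2,w)$, then the integral is at least $\delta^2/8$ by (7.9).

Otherwise Lemma 1(a) gives $u\ge\min(\bar A,\delta/(2\varepsilon))$. For $c\in(y,y+\delta/4)$, whichever of (7.9) and (7.10) applies then gives $d_{\sigma(c)}\ge\min(\varepsilon\bar A,\delta/4)$. The integral is therefore at least $\frac\delta4\min(\varepsilon\bar A,\delta/4)$. Since $\delta\le v_{\max}$, (7.8) follows. ◁

Integrating (7.7) gives

$$\int_0^t(\pm(y-c))_+\,dl\le\int_0^t(\pm(w-c))_+\,dl+W_\sigma^\pm(0). \tag{7.11}$$

**Lemma 3:** *Let $e=H(z)-y$, and let $m$ be given by (5.2). There is $\gamma>0$ such that*

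$$|F(z,y,y)|\ge\gamma|e|,\qquad\frac d{dt}|e|\le-\gamma|e|+C|w-y|. \tag{7.12}$$

*For an admissible initial condition, $w-y\to0$ implies $m\to0$, and*

$$\int_0^\infty m^2\,dt\le C+C\int_0^\infty(w-y)^2\,dt. \tag{7.13}$$

**Proof:** Let $\gamma=\min(1/\varepsilon,\bar A/v_{\max},\bar B/v_{\max})$. If $e>0$, Lemma 1(a) at the point $(z,y,y)$, with $\sigma=z$, gives $F(z,y,y)\ge\gamma e$. If $e<0$, symmetry gives $F(z,y,y)\le\gamma e$. Since $F$ and $H$ are Lipschitz, (7.12) follows.

At $w=y=H(z)$, the chord condition gives $X^\pm=0$, so $F=0$. Consequently $|u|\le C(|e|+|w-y|)$. Put

$$\tilde m(t)=|w(t)-y(t)|+|e(t)|+\int_{t-\tau}^t|u|\,dl.$$

The value $w(t)$ and all values $v(l)$ with $t\le l\le t+\tau$ lie within $\tilde m(t)$ of $H(z(t))$. Hence $|s-z-\tau H(z)|\le\tau\tilde m$. Since $G(z+\tau H(z))=H(z)$ and $G$ is Lipschitz, we obtain $m\le C\tilde m$. The remaining claims follow from (7.12), the bound on $u$ and Young's convolution inequality. ◁

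**Proof of Theorem 3:** In the variables $(z_i,y_i)$, the closed loop is a retarded differential equation with locally Lipschitz right side. If $y\le0$, then $X^-=0$ and $F\ge0$. If $y\ge v_{\max}$, then $X^+=0$ and $F\le0$. Thus the speeds stay in $[0,v_{\max}]$, all derivatives are bounded, and the solution is global and unique. By (H), each vehicle has an allowable input, so the lemmas apply. We omit the index $i$.

(a) Take $\sigma=a$, so that $c=0$ and $\Psi_a^+=0$. Inequality (4.6) is equivalent to $W_a^-=0$. By (7.7), $W_a^-$ is non-increasing, so (4.6) persists. Since $v\ge0$, we then have $s\ge z\ge a$. At an equilibrium with $s\ge a$, (4.6) follows from the chord condition for $H$ between $a$ and $z$.

(b) Let $z^*=s^*-\tau v^*$. By the uniform Lipschitz property, we can choose $M\ge1$ so that each entry of the maxima in (7.4) differs at $t=0$ by at most $2\varepsilon\rho$ from its value at $(z^*,v^*,v^*)$.

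Let $c=H(\sigma)\in(v^*,v_{\max})$. At $(z^*,v^*,v^*)$ we have $\Psi_\sigma^-=0$, and the chord condition gives $z^*-\sigma+\Psi_\sigma^+\le-2\varepsilon(c-v^*)$. Also $v\le v^*+\rho$ on $[0,\tau]$. Therefore

$$W_\sigma^+(0)+\int_0^\tau(v-c)_+\,dl\ \le\ \begin{cases}(\tau+2\varepsilon)\rho,&c<v^*+\rho,\\0,&c\ge v^*+\rho.\end{cases} \tag{7.14}$$

By (7.11), the difference $\int_0^t(v-c)_+\,dl-\int_0^t(w-c)_+\,dl$ is at most the left side of (7.14). For $p>1$ and $b\le v_{\max}$ we have

$$(b-v^*)_+^p=p(p-1)\int_{v^*}^{v_{\max}}(c-v^*)^{p-2}(b-c)_+\,dc.$$

Integrating in $c$ with this weight gives

$$\int_0^t(v-v^*)_+^p\,dl\le\int_0^t(w-v^*)_+^p\,dl+p(\tau+2\varepsilon)\rho^p.$$

Adding the symmetric estimate proves (4.7) for $p>1$, and the limit $p\downarrow1$ proves it for $p=1$. Taking $p$-th roots and letting $p\to\infty$ proves (4.8). ◁

**Proof of Theorem 4:** (a) Suppose that $w\to v^*$. For $c\in(v^*,v_{\max})$, (7.11) shows that the Lipschitz function $(y-c)_+$ is integrable on $\mathbb R_+$, so it tends to zero. The same holds for $(c-y)_+$ when $c\in(0,v^*)$. Hence $y\to v^*$. Lemma 3 gives $m\to0$, so $G(s)\to v^*$. Induction on $i$ proves (a).

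(b) Define

$$\mathcal U(t)=\sum_{i=1}^n\Big(U_i(t)+\frac12\int_t^{t+\tau_i}v_i^2\,dl\Big)\ge0.$$

By (7.8) and $v_0=v_n$,

$$\dot{\mathcal U}\le-\sum_{i=1}^n\kappa_i(v_{i-1}-y_i)^2. \tag{7.15}$$

Each function $v_{i-1}-y_i$ is thus square integrable. It is also Lipschitz, so it tends to zero. By Lemma 3, $m_i\to0$.

Since $W_a^-$ is non-increasing, each $z_i$ is bounded below, and so is each $s_i$. Since $\sum_is_i=L$, the spacings are bounded. The vector $(s_1,\dots,s_n,v_1,\dots,v_n)$ therefore has limit points, and each is an equilibrium of total length $L$.

If one equilibrium has a higher speed than another, each of its spacings is strictly larger. Hence only one speed is compatible with $L$, and (b) follows.

(c) On the open road, the speed estimate follows from (4.8) by induction. On the ring-road, let $c\in(v^*+\rho,v_{\max})$. The sum

$$\sum_{i=1}^n\Big(W^+_{i,\sigma_i(c)}+\int_t^{t+\tau_i}(v_i-c)_+\,dl\Big)$$

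is non-increasing by (7.7), and it vanishes at $t=0$ by (7.14). Since $W_\sigma^+\ge\varepsilon(y-c)_+$, we get $y_i\le c$ for all time. The lower bound is symmetric.

In both cases $|v_{i-1}-y_i|\le2\rho$ and $|e_i(0)|\le C\rho$. By (7.12), $|H_i(z_i)-v^*|\le C\rho$ for all time. It follows that $|s_i-z_i-\tau_iH_i(z_i)|\le C\rho$, which gives the estimate for $G_i(s_i)$.

If $s_i^*$ is the only solution of $G_i(s)=v^*$, monotonicity shows that $G_i(s)\to v^*$ forces $s\to s_i^*$. Then (c) gives Lyapunov stability, and (a), (b) give global attractivity. ◁

**Proof of Theorem 1:** The implication (iii)⇒(i) is immediate.

*(i)⇒(ii).* Let $s_1<s_2$, $c_1=G(s_1)$ and $c_2=G(s_2)$. We may assume $c_1<c_2$. After increasing $s_1$ if necessary, we may also assume $s_1\ge a$. Fix $\Delta\in(0,c_2-c_1)$ and a finite $R\in(0,A_0]$.

Start from $s^*=s_1$ with the input $w(t)=c_1+\min(Rt,\Delta)$. The delay, the acceleration limit and (2.3) with $p=\infty$ imply

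$$v(t)\le c_1+\min\big(A(t-\tau)_+,\Delta\big).$$

For all large $t$, therefore,

$$s(t)\ge s_1+\tau\Delta+\frac{\Delta^2}2\Big(\frac1A-\frac1R\Big).$$

On the other hand, $G(s(t))\to c_1+\Delta<c_2$, so $s(t)<s_2$ for large $t$. Letting $\Delta\to c_2-c_1$ and $R\to A_0$ gives (3.1) with $1/A-1/A_0$ in place of $\theta$.

Starting from $s_2$ with a braking ramp gives, in the same way, (3.1) with $1/B-1/B_0$. If one of these two coefficients is non-negative, we are done. Otherwise, divide $[s_1,s_2]$ into $N$ intervals with equal increments of $G$, add the inequalities, and let $N\to\infty$. This gives (3.1) with $\theta=0$.

*(ii)⇒(iii).* If $G$ satisfies $\mathcal C(\tau+3\varepsilon,\theta)$ for some $\varepsilon>0$, Theorems 3 and 4(a) give the claim. The general case follows by a limit.

Define $G_\varepsilon$ by $G_\varepsilon(s+3\varepsilon G(s))=G(s)$. It is a diagram and satisfies $\mathcal C(\tau+3\varepsilon,\theta)$. The associated function (4.1) satisfies

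$$H_\varepsilon\big(s-\tau G(s)+3\varepsilon G(s)\big)=G(s).$$

Given $(s^*,w)$, let $v^\varepsilon$ be the response of (4.5), designed for $G_\varepsilon$, from the equilibrium $(s^*+3\varepsilon v^*,v^*)$.

The functions $\mathbb R_+\to[0,v_{\max}]$ with difference quotients in $[-\bar B,\bar A]$ form a compact metrizable subset of $J$ under locally uniform convergence. Fix a free ultrafilter on $\mathbb N$, and let $v$ be the limit of $v^{1/k}$ along it. The same ultrafilter is used for all $(s^*,w)$, so this defines a causal controller. Safe operation and (2.3) hold for each $v^\varepsilon$ by Theorem 3, with $\rho=0$, and they pass to the limit.

Now let $w\to c^*$, and take a subsequence $\varepsilon\to0$ along which $v^\varepsilon\to v$. For fixed $c\in(0,v_{\max})$, the initial term in (7.11) is bounded uniformly in $\varepsilon\le1$. As in the proof of Theorem 4(a), it follows that $y\to c^*$.

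Suppose that $\limsup_{t\to\infty}G(s(t))>c^*$. Then there are $b_1<b_2$ and $t_j\to\infty$ with $c:=G(b_1)>c^*$ and $s(t_j)\ge b_2$. Put

$$\eta=\tfrac13\min(b_2-b_1,\ c-c^*),\qquad\sigma_\varepsilon=b_1-\tau c+3\varepsilon c,$$

so that $H_\varepsilon(\sigma_\varepsilon)=c$. We have $s-z\to\tau c^*$ and $\dot z\to0$. Hence, for each large $j$ and all sufficiently small $\varepsilon$ in the subsequence,

$$z^\varepsilon-\sigma_\varepsilon\ge\eta,\qquad c-y^\varepsilon\ge\eta,\qquad\alpha^-v_{\max}|w-y^\varepsilon|\le\eta\qquad\text{on }[t_j,t_j+1].$$

On this interval $X^+\ge\eta$. If $x'=y^\varepsilon-H_\varepsilon(\sigma')>0$, then $\sigma_\varepsilon-\sigma'\ge3\varepsilon x'+\frac\theta2x'^2$, and so

$$\sigma'-z^\varepsilon+(\varepsilon+\lambda^-)x'+\tfrac\theta2x'^2\le-\eta+\alpha^-v_{\max}|w-y^\varepsilon|\le0.$$

Thus $X^-=0$, and $\dot y^\varepsilon=\bar A$ on the interval once $\varepsilon\le\eta/\bar A$. In the limit, $y(t_j+1)-y(t_j)=\bar A$ for all large $j$. This contradicts $y\to c^*$. The case $\liminf G(s(t))<c^*$ is excluded by symmetry. ◁

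**Proof of Corollary 1:** The first inequality is (3.1) with $s_1=a$. The quadratic policy satisfies (3.1) because $c_2^2-c_1^2\ge(c_2-c_1)^2$ for $0\le c_1\le c_2$. For $\theta>0$, its flow $v/(a+\tau v+\theta v^2/2)$ is largest at $v=\sqrt{2a/\theta}$, which gives the stated capacity.

For (2.2), condition (3.1) is equivalent to $h\Delta\ge\tau\Delta+\theta\Delta^2/2$ for all $\Delta\in[0,v_{\max}]$. ◁

**Proof of Theorem 2:** (a) Fix $\Delta\in(0,v_{\max})$, $v^*\in(0,v_{\max}-\Delta)$, finite positive rates $R\le A_0$ and $R'\le B_0$, an integer $N\ge1$, and $\eta>0$.

Starting from the equilibrium with speed $v^*$, the predecessor raises its speed by $\Delta$ at rate $R$. It then returns to $v^*$ in $N$ equal steps at rate $R'$. After each ramp it holds its new speed $c'$ until $|s-r-hc'|\le\eta$. The Stability Requirement makes this possible, and by causality later ramps do not alter the earlier response. We let the first step last at least $\tau+\Delta/A$.

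On a step from $c$ to $c'$ we use the identities

$$(w-v^*)^2-(v-v^*)^2=2(c'-v^*)\dot s+(w-c')^2-(v-c')^2,$$

$$2(c'-v^*)(c'-c)=(c'-v^*)^2-(c-v^*)^2+(c'-c)^2.$$

Integrate the first identity over the whole maneuver.

* By the second identity, the terms with $\dot s$ sum to $h\Delta^2+h\Delta^2/N+O(N\eta)$.
* The terms $(w-c')^2$ contribute $\Delta^3/(3R)+O(N^{-2})$.
* Since $v\le v^*+A(t-\tau)_+$, the integral of $(v-c')^2$ over the first step alone is at least $\tau\Delta^2+\Delta^3/(3A)$.

By (2.3) with $p=2$, the total is non-negative. Letting $\eta\to0$ and then $N\to\infty$ gives

$$h-\tau\ge\frac\Delta3\Big(\frac1A-\frac1R\Big).$$

The reflected maneuver gives the same inequality with $B$ and $R'$. Taking the supremum over $\Delta$, $R$ and $R'$ proves (a).

(b) Put $\ell=h-\tau$ and $\theta'=2\theta/3$. Choose $\varepsilon>0$ with $\ell\ge3\varepsilon+\theta v_{\max}/3$. Then $H(z)=\min(v_{\max},(z-r)_+/\ell)$ satisfies $\mathcal C(3\varepsilon,\theta')$.

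Let $\hat F$ be the law (4.5) with $\theta'$ in place of $\theta$ and all other parameters unchanged. Lemma 1 and the first inequality of (7.12) hold for $\hat F$ and $\theta'$, because their proofs use only the parts of (7.1) that do not contain $\theta$. Apply the control

$$u=\hat F(\hat z,w,y),\qquad\hat z=2z-r-\ell y.$$

As before, $y$ stays in $[0,v_{\max}]$ and the response belongs to $J$.

For $c\in[0,v_{\max}]$ and $\sigma=r+\ell c$, define

$$\Gamma_c=\varepsilon(c-y)^2+\frac\theta3|c-y|^3+\sum_\pm\frac{\alpha^\pm}3\big((x_\sigma^\pm)^3-(\xi_\sigma^\pm)^3\big)_+,$$

$$P_c=2c(z-r)-\ell c^2+\Gamma_c,\qquad P=\max_{0\le c\le v_{\max}}P_c.$$

We claim that $\dot P\le w^2-y^2$. At almost every time, $P$ and $w$ are differentiable, and either $w\ne y$ or $\dot w=\dot y$. At such a time every $P_c$ is differentiable, and $\dot P=\dot P_c$ for any maximizer $c$. It therefore suffices to show that

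$$\dot\Gamma_c\le(w-c)^2-(y-c)^2 \tag{7.16}$$

for a maximizer $c$. This is clear if $c=y$, so by symmetry we may assume $x=c-y>0$. Write $\xi=(c-w)_+$. Since $(x^3-\xi^3)_+\le3x^2(w-y)_+$, we have

$$0\le P_c-P_y\le x\Big(\hat z-\sigma+\lambda^+x+\frac{\theta'}2x^2\Big). \tag{7.17}$$

Hence Lemma 1 applies. If $w>y$, part (a) of the lemma and (7.1) give

$$\dot\Gamma_c=-x\big(2\varepsilon+(\theta+\alpha^+)x\big)u+\alpha^+\xi^2\dot w\le-x^2+\xi^2.$$

If $w\le y$, part (b) and the inequality $2\varepsilon+\theta x\le2(\varepsilon+\theta'x)$ give

$$\dot\Gamma_c=-x(2\varepsilon+\theta x)u\le2x(y-w).$$

In both cases (7.16) follows, and the claim is proved.

For every $c\in[0,v_{\max}]$, the function $\Pi_c=P-2c(z-r)+\ell c^2$ thus satisfies

$$\Pi_c\ge\Gamma_c\ge0,\qquad\dot\Pi_c\le(w-c)^2-(y-c)^2. \tag{7.18}$$

At an equilibrium we have $w=y=H(\hat z)=v^*$. The upper bound in (7.17), its reflection and the chord condition then show that $v^*$ is a maximizer. Hence $\Pi_{v^*}(0)=0$, and (7.18) gives (2.3) with $p=2$.

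Suppose that $w\to c$ and $w-c\in L^2(\mathbb R_+)$. By (7.18), $y-c\in L^2(\mathbb R_+)$, so $y\to c$. These two properties therefore pass along a platoon. Since $u$ is uniformly continuous, Barbalat's lemma gives $u\to0$. The first inequality of (7.12) then gives $H(\hat z)\to c$.

The point $z$ is the midpoint of $\hat z$ and $r+\ell y$, so $H(z)$ lies between $H(\hat z)$ and $y$. Thus $H(z)\to c$. Since $s-z-\tau H(z)\to0$, we also have $G(s)\to c$.

Finally, suppose that

$$r\ge a+\varepsilon v_{\max}+\tfrac12\big(1/\bar B+\alpha^+\big)v_{\max}^2,$$

and let $b=z-a-\varepsilon y-y^2/(2\bar B)$. At every equilibrium with $s^*\ge a$ we have $b\ge0$. Whenever $b\le0$, we have $\hat z\le r-\alpha^+v_{\max}^2$. Formula (4.4) then gives $X^+=0$ and, with $\sigma=r$, $X^-\ge y$. Hence $u\le-\min(\bar B,y/\varepsilon)$ and $\dot b\ge w\ge0$. Therefore $b$ stays non-negative, and $s\ge z\ge a$. ◁

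**Proof of Theorem 5:** In this proof $C$ may also depend on $T$ and $\zeta_0$. We use two standard properties of the entropy solution for a Lipschitz non-decreasing flux and data of bounded variation [15], [21, Chapter 2]. First, for every $k\in\mathbb R$,

$$\partial_t|\zeta-k|+\partial_x|G(\zeta)-G(k)|\le0 \tag{7.19}$$

in distributions on $(0,\infty)\times\mathbb T$. Second, for $t,t'\ge0$ and $b\in\mathbb R$,

$$\|\zeta(t',\cdot+b)-\zeta(t,\cdot)\|_{L^1(\mathbb T)}\le C(|t'-t|+|b|). \tag{7.20}$$

Let $\mu(t,x)=m_i(nt)$ on the $i$-th cell. Since $\mathcal U(0)\le Cn$, inequalities (7.15) and (7.13) give $\sum_i\int_0^\infty m_i^2\,dt\le Cn$. Rescaling and the Cauchy–Schwarz inequality yield

$$\|\mu\|_{L^1((0,T)\times\mathbb T)}\le Cn^{-1/2}. \tag{7.21}$$

For $k\in\mathbb R$, put $c=G(k)$, $\sigma=k-\tau c$ and

$$E_i=W^+_{i,\sigma}+W^-_{i,\sigma}+\int_t^{t+\tau}|v_i-c|\,dl.$$

By (7.7),

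$$\dot E_i\le|v_{i-1}-c|-|v_i-c|.$$

If all speeds in $E_i$ are replaced by $G(s_i)$, and $z_i$ by $s_i-\tau G(s_i)$, then (7.6) shows that $E_i$ becomes $|s_i-k|$. By the Lipschitz property, $\big|E_i-|s_i-k|\big|\le Cm_i$, uniformly in $k$.

Let $E(t,x)=E_i(nt)$ on the $i$-th cell. Let $Q(t,\cdot)$ be the piecewise linear function with value $|v_i(nt)-c|$ at $x=i/n$. Then $\partial_tE+\partial_xQ\le0$ and $\big|Q-|G(\zeta_n)-G(k)|\big|\le\mu$. Consequently, every smooth $\varphi\ge0$ on $[0,T]\times\mathbb T$ with $\varphi(T,\cdot)=0$ satisfies

$$\begin{aligned}&\iint\big(|\zeta_n-k|\,\varphi_t+|G(\zeta_n)-G(k)|\,\varphi_x\big)\,dx\,dt\\&\quad+\int\big(|\zeta_n(0,x)-k|+C\mu(0,x)\big)\varphi(0,x)\,dx\ \ge\ -C\iint\mu\,(|\varphi_t|+|\varphi_x|)\,dx\,dt.\end{aligned} \tag{7.22}$$

For $\nu\in(0,1/2]$, take a smooth $\omega\ge0$ of unit mass, supported in $(0,\nu)\times(-\nu,\nu)$, with $\|\nabla\omega\|_{L^1}\le C/\nu$. Set

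$$\varphi=(T-t)\,\omega(t'-t,\,x'-x).$$

Apply (7.22) with $k=\zeta(t',x')$ and integrate over $(t',x')\in(0,\infty)\times\mathbb T$. Apply (7.19) in the variables $(t',x')$ with $k=\zeta_n(t,x)$ and integrate over $(t,x)\in(0,T)\times\mathbb T$.

Add the two inequalities. Using $\varphi_t+\varphi_{t'}=-\omega$, $\varphi_x+\varphi_{x'}=0$ and (7.20), we obtain

$$\|\zeta_n-\zeta\|_{L^1((0,T)\times\mathbb T)}\le C\Big(\|\zeta_n(0,\cdot)-\zeta_0\|_{L^1(\mathbb T)}+\|\mu(0,\cdot)\|_{L^1(\mathbb T)}+\nu+\nu^{-1}\|\mu\|_{L^1((0,T)\times\mathbb T)}\Big).$$

Estimate (7.21) and the choice $\nu=\frac12n^{-1/4}$ give (5.3). ◁

## 8. Concluding Remarks

For the double integrator with known delay and constant acceleration limits, the chord condition describes exactly which fundamental diagrams can be realized. Every diagram that violates it is excluded by a single ramp of the predecessor. For every diagram that satisfies it, one controller handles all allowable maneuvers, in all $L_p$ norms. That controller is an explicit Lipschitz feedback when the condition holds with a margin. Without a margin, our construction is a non-constructive limit of such feedbacks.

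The results do not cover actuator lag, measurement errors, uncertain delays or speed-dependent limits, and we do not know the exact conditions in those settings. For $L_2$ string stability alone, we have determined the threshold only for CTG policies and have not decided the case of equality. We do not claim that the exponent $1/4$ in Theorem 5 is optimal.
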